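# Keeping Regions Calibrated Under Censoring: A Doubly Robust Redistribution Rule for Restricted Mean Survival Time in Multi-Regional Clinical Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration weighting matches each region of a multi-regional clinical trial to a common target at baseline. The weighted Kaplan–Meier estimator then alters the weights at every censoring, and the match is lost. We ask whether a censored patient's weight can be passed on so that the weights stay nonnegative, remain exactly calibrated and acquire no bias. We construct such a rule, which runs until an observable stopping time. Suppose that censoring is conditionally independent, that hazards are bounded, and that at all times either the censoring hazard or the survivors' restricted mean survival time (RMST) is linear in the calibration functions. Then the only bias in estimating the baseline-weighted RMST comes from early stopping. For a fixed set of bounded calibration functions and an interior target, early stopping has exponentially small probability, whether or not either model holds. When the baseline RMST is also linear, we obtain a regional consistency test whose level is guaranteed at every sample size. We also give a large-sample Wald test.

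## 1 Introduction

### 1.1 Calibration in Multi-Regional Clinical Trials

The regions of a multi-regional clinical trial (MRCT) seldom enroll comparable patients. Hua, Hong and Wang (2024) therefore reweight every region by entropy balancing (Hainmueller, 2012), so that chosen covariate moments equal those of one target population. They estimate regional differences in RMST and compare them by a Wald test. Their first estimator integrates the weighted Kaplan–Meier (KM) curve of Xie and Liu (2005).

### 1.2 Censoring as a Second Reweighting

A KM curve can be computed by handing each censored patient's weight to the patients still at risk (Efron, 1967). The weighted version divides it in proportion to the recipients' weights and ignores their covariates. The weights that finally multiply the observed survival times therefore generally violate the calibration constraints, in a different way in each region.

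A second property is lost as well. For identically distributed patients and independent censoring, the ordinary KM estimator is biased only through the possibility that its risk set empties (Gill, 1980). With unequal weights, a bias of order $1/n$ appears even under completely independent censoring (Section 5.2).

### 1.3 Motivating Example

Let $X$ be Bernoulli(1/2) in two regions and in the target. In both regions, controls have event hazard $X$ and treated patients have no events. Region 1 has no censoring, and Region 2 has censoring hazard $X$. The weighted KM curves of the control arms converge to

$$\frac{1+e^{-t}}2\qquad\text{and}\qquad \exp\Big\{-\int_0^t\frac{e^{-2u}}{1+e^{-2u}}\,du\Big\}=\Big(\frac{1+e^{-2t}}2\Big)^{1/2}.$$

The second limit is larger for every $t>0$. The regions have identical treatment effects, yet the Wald test rejects with probability tending to one.

The mechanism is well known. Since the example satisfies Assumptions 1–4 of Hua, Hong and Wang (2024), their Theorem 1 needs a stronger censoring condition than the one stated.

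### 1.4 Objectives

Covariate-dependent censoring is usually handled by inverse probability weighting or its augmented form (Robins and Rotnitzky, 1992). Satten, Datta and Robins (2001) estimate the censoring weights from Aalen's additive model. Lee, Yang and Wang (2022) combine augmentation with calibration to a target. Malani (1995) redistributes weight among patients with the same marker value.

Closest to our aim are methods that estimate censoring weights by calibration or balancing in discrete time (Yiu and Su, 2022; Pham et al., 2023; see also Xu et al., 2026). Their guarantees are asymptotic. Lou et al. (2026) obtain a monotone covariate-adjusted curve from a baseline-weighted KM estimator under independent censoring.

We ask whether one redistribution rule can keep the weights nonnegative, keep the calibration exact, and restore the finite-sample bias property of the ordinary KM estimator. To our knowledge, no such rule is known beyond stratification. The construction rests on the observation that calibration constrains the columns of the redistribution matrix, while unbiasedness places the same constraint on its rows. A suitable symmetric matrix meets both, for as long as a checkable condition on the risk set holds.

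Section 2 gives the setting and Section 3 the rule. Section 4 studies the resulting estimator and two consistency tests. Section 5 contains analytic examples, and Section 6 discusses limitations. Proofs are in Web Appendices A to E.

## 2 Basic Setup

### 2.1 Notation and Data Structure

There are $M$ regions, each with arms $z\in\{0,1\}$. Until Section 4.4 we treat one arm of one region, with $n$ patients. Patient $i$ has covariates $X_i$, event time $T_i$ and censoring time $C_i$. We observe $X_i$, the time $U_i=T_i\wedge C_i$, and whether $U_i$ is an event. The risk set just after $t$ is $\mathcal R_t=\{i:U_i>t\}$.

Let $g$ consist of $L$ calibration functions with known mean $\tilde g$ under the target law $F^*$. Write

$$b(x)=\begin{pmatrix}1\\ g(x)-\tilde g\end{pmatrix},\qquad b_i=b(X_i),\qquad \tilde b=(1,0,\dots,0)^\top .$$

The baseline entropy weights satisfy

$$p_i(0)=n^{-1}\exp\{b_i^\top\vartheta(0)\},\qquad \sum_{i=1}^n p_i(0)\,b_i=\tilde b. \tag{2.1}$$

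We calibrate each arm separately, whereas Hua, Hong and Wang calibrate the two arms of a region together.

### 2.2 Estimands and Assumptions

For a horizon $t^*$, let $m(t|x)=E(T\wedge t^*\mid T>t,X=x)$. The estimand and its baseline-weighted counterpart are

$$\mu=E_{F^*}\,m(0|X),\qquad \theta=\sum_i p_i(0)\,m(0|X_i).$$

Thus $\theta$ is the conditional mean that the calibrated estimator would have without censoring. The effect in region $r$ is $\Delta_r=\mu_{r1}-\mu_{r0}$.

**Assumption 1 (Conditionally independent censoring).** Patients are independent, and identically distributed within an arm. Given $X$, the times $T$ and $C$ are independent, with hazards $\lambda^T(t|X)$ and $\lambda^C(t|X)$ bounded on $[0,t^*]$ by an unknown constant $\bar\lambda$.

**Assumption 2 (Interior target).** The vector $g(X)$ is bounded, and $\tilde g$ lies in the interior of the convex hull of its support.

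Assumption 1 is in force throughout. We use four working models, all with unknown coefficients.

- **Model C:** $\lambda^C(t|x)=\gamma(t)^\top b(x)$ for all $t\le t^*$. This is the additive model of Aalen (1989), and it includes independent censoring.
- **Model O:** $m(t|x)=\beta(t)^\top b(x)$ for all $t\le t^*$.
- **Model O₀:** the equation of Model O holds at $t=0$. This is the identity-link outcome model of Hua, Hong and Wang.
- **Model S:** the log density of $F^*$ with respect to the arm's covariate law is linear in $b$.

Model O implies Model O₀, and Model O₀ gives $\theta=\mu$ by (2.1).

## 3 Redistribution Weights

### 3.1 Requirements on a Rule

A *state* is a risk set together with positive weights $p$ on it. Let $B$ have rows $b_i^\top$ for the patients at risk, and let $m$ and $\lambda^C$ denote the corresponding vectors of values.

A redistribution rule assigns a matrix $Q$ to the state. If patient $j$ is censored, the weights become

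$$p_i\ \longleftarrow\ p_i-Q_{ij}. \tag{3.1}$$

A patient who has an event leaves the risk set and keeps their weight. We require

$$Q_{ii}=p_i,\qquad B^\top Q=0,\qquad QB=0. \tag{3.2}$$

The first condition removes the censored patient's weight. The second says that every possible update preserves calibration. The weights drift at rate $-Q\lambda^C$, so the third says that the drift vanishes for every hazard in Model C.

The weighted KM rule has $Q_{ij}=-p_ip_j/(p_+-p_j)$ for $i\ne j$, where $p_+$ is the total weight at risk. Its row sums vanish only if $p_i/(p_+-p_i)$ is constant in $i$, that is, only for equal weights.

Model C cannot be replaced here by a Cox model. If the $b_j$ are distinct, the vectors $(e^{\gamma^\top b_j})_j$ span the whole space as $\gamma$ varies. Zero drift for all of them would force $Q=0$.

### 3.2 The Leverage-Corrected Rule

For positive working weights $w$, put $W=\operatorname{diag}(w)$ and

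$$\Sigma(w)=B^\top WB,\qquad Q(w)=W-WB\,\Sigma(w)^{-1}B^\top W. \tag{3.3}$$

This matrix is positive semidefinite and meets the last two conditions in (3.2). At $w=p$ its diagonal is $p_i(1-h_i)$, where $h_i=p_i\,b_i^\top\Sigma(p)^{-1}b_i$ is the leverage. We inflate $w$ to make up the shortfall.

**Theorem 1.** *Suppose that $B$ has full column rank and every $h_i<1/2$.*

*(a) Exactly one positive $w$ makes $Q(w)$ satisfy (3.2), and*

$$p_i\le w_i\le p_i\,\frac{1-h_i}{1-2h_i}.$$

*(b) If $\eta:=(\max_jp_j)\max_i b_i^\top\Sigma(p)^{-1}b_i\le1/4$, then $|Q_{ij}|\le\frac94\eta\,p_i<p_i$ for $i\neq j$.*

*For every $L$, the constant $1/2$ is sharp: there are states with maximum leverage arbitrarily close to $1/2$ for which no matrix satisfies (3.2).*

The matrix $Q$ solves a convex program. When every $h_i<1/3$, a fixed-point iteration also computes it (Web Appendix A).

Prescribing the diagonal of a matrix that annihilates the regressors is a device from unbiased variance estimation (Hartley, Rao and Kiefer, 1969). After rescaling, the existence of *some* positive semidefinite solution, with the sharp constant $1/2$, is due to Saunderson et al. (2012). We need the particular form (3.3) because it makes each update nearly an exponential tilt. That is how we control the weights over the whole follow-up.

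Call a state *admissible* if the hypotheses of Theorem 1 hold and $Q_{ij}<p_i$ for all $i\ne j$. Starting from (2.1), we apply (3.1) at each censoring and recompute $Q$ whenever the state changes. We stop at $\tau$, the first time the state is inadmissible, or at $\tau=t^*$ if this does not happen earlier.

## 4 The Calibrated Estimator of Regional RMST

### 4.1 Finite-Sample Double Robustness

Define

$$\hat S(t)=\sum_{i\in\mathcal R_t}p_i(t)\quad(t\le\tau),\qquad \hat\mu=\int_0^{t^*}\hat S(t\wedge\tau)\,dt,\qquad G=(t^*-\tau)\hat S(\tau).$$

The observable gap $G$ is the area added by extending the curve beyond $\tau$. If (2.1) has no solution, we set $\tau=0$, $\hat S(0)=1$ and $\theta=\mu$.

**Theorem 2.** *Condition on the baseline covariates, and suppose that (2.1) has a solution. The following hold for every $n$ and $L$.*

*(a) For all $t\le\tau$, the weights are nonnegative and $\sum_{i=1}^np_i(t)b_i=\tilde b$. The curve $\hat S$ starts at one and is nonincreasing.*

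*(b) Under Model C, $E\{p_i(\tau)\mid T_1,\dots,T_n\}=p_i(0)$ for every patient.*

*(c) Under either Model C or Model O,*

$$0\le E\hat\mu-\theta\le EG\le t^*P(\tau<t^*). \tag{4.1}$$

Inequality (4.1) extends the classical KM bias bound to unequal weights and covariate-dependent censoring. Neither model is fitted in computing $\hat\mu$, and the analyst need not know which one holds.

### 4.2 Probability of Early Stopping

The rule has to remain admissible through as many as $n$ updates. When Model C fails, the weights drift and need not approximate inverse probability weights. They nevertheless stay positive and bounded with high probability.

**Theorem 3.** *(a) Under Assumption 2, with no working model,*

$$P(\tau<t^*)\le Ke^{-cn}.$$

*The constants $K,c>0$ depend only on the law of $b(X)$ and on $\bar\lambda t^*$. If in addition Model O holds, or Models C and O₀ both hold, then*

$$0\le E\hat\mu-\mu\le Kt^*e^{-cn}.$$

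*(b) Suppose instead that Model C holds, the baseline matrix $B$ has full column rank, and $\max_ip_i(0)/\min_ip_i(0)\le\kappa$. Let $\bar h=\max_ib_i^\top(\sum_jb_jb_j^\top)^{-1}b_i$. Conditionally on the covariates,*

$$P(\tau<t^*)\le3n\,e^{-c/\bar h},$$

*where $c>0$ depends only on $\kappa$ and $\bar\lambda t^*$, and not on $L$.*

Part (a) relies on calibration itself. Censoring never changes the weighted covariate totals of the risk set. Only events change them, and events with a bounded hazard are very unlikely to push them to the boundary of the feasible set in finite time. Section 5.3 shows that an exponentially small bias is unavoidable.

### 4.3 Large-Sample Properties

When $\tau=t^*$, write $\Delta p_i(u)=p_i(u)-p_i(u-)$. For $t=0$ and each censoring time $t\le t^*$, set

$$\psi_i(t)=p_i(t^*)(U_i\wedge t^*)-\sum_{t<u\le t^*}b_i^\top\hat\beta(u)\,\Delta p_i(u)-p_i(t)\,b_i^\top\hat\beta(t). \tag{4.2}$$

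Working backward in time, determine $\hat\beta(t)$ from the linear equations $\sum_{i\in\mathcal R_t}b_i\psi_i(t)=0$. The variance estimator is $\hat V=\sum_i\psi_i(0)^2$. If $\tau<t^*$, put $\hat V=t^{*2}$.

**Theorem 4.** *Suppose that Assumption 2 holds and $P(T<t^*)>0$. Suppose also that Model O holds, or that Model C holds together with Model O₀ or Model S. As $n\to\infty$ with the distributions fixed, there is a $v>0$ such that*

$$\sqrt n(\hat\mu-\mu)\overset d\to N(0,v),\qquad n\hat V\overset p\to v .$$

### 4.4 Regional Consistency Tests

Put $\hat\Delta_r=\hat\mu_{r1}-\hat\mu_{r0}$ and $\hat V_r=\hat V_{r1}+\hat V_{r0}$, and let $\hat\Delta$ be the inverse-variance weighted mean of the $\hat\Delta_r$. Suppose that Theorem 4 applies in every arm, that $M$ is fixed, and that the arms grow in fixed proportions. The arms are independent, so under $H_0:\Delta_1=\dots=\Delta_M$,

$$\sum_{r=1}^M(\hat\Delta_r-\hat\Delta)^2/\hat V_r\ \overset d\to\ \chi^2_{M-1}.$$

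The rule also yields a test that uses no approximation. Let $\ell_j=\frac12\sum_i|Q_{ij}|$ be the total weight that would move if patient $j$ were censored. Fix two regions $r$ and $r'$. To each patient $j$ in their four arms who leaves the risk set by that arm's $\tau$, attach

$$d_j=(t^*-U_j)\times\begin{cases}p_j(U_j-)&\text{for an event},\\ \ell_j(U_j-)&\text{for a censoring}.\end{cases}$$

Let $D$ be the largest $t^*\ell_j$ over all patients at risk in all states visited before stopping, with $D=0$ if there are none. Choose $s>0$ from baseline data, write $f(x)=-\log(1-x)-x$, and define

$$\rho_\alpha=\frac1s\Big\{\log\frac2\alpha+\sum_jf(sd_j)\Big\}+G_{r0}+G_{r1}+G_{r'0}+G_{r'1}$$

if $sD<1$. Otherwise put $\rho_\alpha=\infty$.

**Theorem 5.** *Suppose that each of the four arms satisfies Model O, or Models C and O₀. For all sample sizes, conditionally on the covariates,*

$$P\big\{|(\hat\Delta_r-\hat\Delta_{r'})-(\Delta_r-\Delta_{r'})|\le\rho_\alpha\big\}\ge1-\alpha .$$

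*If Assumption 2 also holds, the arm sizes are of order $n$ and $s=\sqrt n/t^*$, then for fixed $\alpha$ we have $\rho_\alpha=O(t^*n^{-1/2})$ outside an event of exponentially small probability.*

Apply Theorem 5 to each pair of regions at level $\alpha/\binom M2$, and reject $H_0$ if some interval excludes zero. This test has level at most $\alpha$ and does not use $\bar\lambda$. Different arms may satisfy different models.

## 5 Analytic Examples

### 5.1 The Rule in Simple States

With $L=0$ and equal weights, the rule is Efron's equal sharing while at least three patients are at risk. With stratum indicators as calibration functions, it gives the standardized stratified KM estimator up to $\tau$.

With $L=0$ and weights $(3,4,5)/12$, the working weights are proportional to $(2,3,6)$. The transfers within the pairs $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ are $1/12$, $2/12$ and $3/12$, in either direction.

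Now calibrate the margins of two binary covariates, with two patients of weight $5/40$ in each of the four cells. When one patient is censored, the other patient in that cell gains $3/40$. The four patients in adjacent cells gain $1/40$ each, and the two in the opposite cell lose $1/40$ each. Both margins stay at $1/2$.

### 5.2 Bias of the Weighted KM Estimator

Let half of $n$ patients have $X=1$ and half $X=0$, and let the target proportion be $2/3$. Each patient is independently censored before $t^*/2$ with probability $1/2$, and no one is censored later. All events occur after $t^*/2$.

Let $A_0$ and $A_1$ count the uncensored patients in the two groups. The weighted KM estimator gives the group $X=1$ a total weight of $2A_1/(A_0+2A_1)$. Exchanging $A_0$ and $A_1$ and averaging, with expectations restricted to $A_0+A_1>0$, gives

$$E\Big(\frac23-\frac{2A_1}{A_0+2A_1}\Big)=\frac13E\frac{(A_0-A_1)^2}{(A_0+2A_1)(2A_0+A_1)}\ge\frac13\cdot\frac{n/4}{(3n/2)^2}=\frac1{27n}.$$

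Its absolute bias is therefore at least $|m(0|1)-m(0|0)|/(27n)-t^*2^{-n}$.

Averaging over $M$ such regions does not reduce this bias. If the two groups differ in RMST, it exceeds the sampling scale $(Mn)^{-1/2}$ once $M$ is much larger than $n$. By Theorems 2 and 3(b), the bias of $\hat\mu$ stays below that scale until $M$ is exponential in $n$.

### 5.3 Exact Unbiasedness Is Impossible

Take no covariates and a parameter $a\in[1/2,1]$. With probability $1-a$, let $C$ be uniform on $(0,t^*/2)$. With probability $1/(4a)$, let $T$ be uniform on $(t^*/2,t^*)$. Otherwise these times take fixed values beyond $t^*$. Both hazards are at most $2/t^*$, and $\mu=t^*\{1-1/(16a)\}$.

The law of one observation is affine in $a$, so the mean of any integrable estimator is a polynomial in $a$ of degree at most $n$. Put $k=n+1$ and $a_l=(k+l)/(2k)$. The $k$th difference along $a_0,\dots,a_k$ annihilates that polynomial, whereas

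$$\sum_{l=0}^k(-1)^l\binom kl\frac1{a_l}=2k\int_0^1x^{k-1}(1-x)^k\,dx=2\binom{2k}k^{-1}\ge2\cdot4^{-k}.$$

The binomial coefficients sum to $2^k$. Hence every such estimator has absolute bias at least $t^*8^{-n-2}$ at some $a_l$.

## 6 Discussion

Baseline calibration can be maintained exactly through follow-up with nonnegative weights, up to an observable stopping time. Doing so symmetrically makes the KM construction doubly robust in finite samples. The redistribution does not use $t^*$, so the same curve serves all horizons up to $\tau$.

Several limitations remain. If Models C and O both fail, the last term of (B.1) below is generally a nonvanishing bias. A rare binary trait stops the procedure once fewer than three carriers are at risk, and the constants in Theorem 3(a) can be poor when $L$ is large. The finite-sample test is conservative, because it replaces each unknown jump by an upper bound. We have assumed continuous times and baseline covariates. We have not run simulations or analyzed trial data, so performance at realistic sample sizes is still to be assessed.

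# Supplementary Materials

We rescale time so that $t^*=1$. Let $N_i^T$ and $N_i^C$ count patient $i$'s observed event and censoring, and let $\mathcal M_i^T$ and $\mathcal M_i^C$ be the compensated processes. Almost surely no two of the counting processes jump together. Integrands are evaluated at the state just before the integration time. The constants $K$ and $c$ may change from line to line.

We use Freedman's inequality in the following form (van de Geer, 1995, Lemma 2.1). If a martingale $\xi$ starts at zero, has jumps bounded by $a$ and has predictable variation at most $v$, then

$$P(\sup|\xi|\ge x)\le2\exp[-x^2/\{2(v+ax)\}].$$

## Web Appendix A: Proof of Theorem 1

**Existence.** Put $q_i(w)=b_i^\top(\sum_{j\ne i}w_jb_jb_j^\top)^{-1}b_i$. The inverse exists because $h_i<1$. The Sherman–Morrison formula gives $Q(w)_{ii}=w_i/\{1+w_iq_i(w)\}$. The diagonal condition is therefore

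$$w_i=\frac{p_i}{1-p_iq_i(w)}. \tag{A.1}$$

For $w\ge p$ we have $p_iq_i(w)\le p_iq_i(p)=h_i/(1-h_i)<1$. So the right side of (A.1) maps the box in part (a) continuously into itself, and Brouwer's theorem gives a solution.

Each $\log q_i$ is 1-Lipschitz in the metric $\|\log w-\log w'\|_\infty$. On the box, the map in (A.1) thus has Lipschitz constant at most $\max_ih_i/(1-2h_i)$. It is a contraction when every $h_i<1/3$.

**Uniqueness.** Let the $k$ columns of $\Gamma$ be an orthonormal basis of the null space of $B^\top$. For a solution $w$, put $A=\Gamma^\top W^{-1}\Gamma$. The matrix $W^{-1/2}Q(w)W^{-1/2}$ is the orthogonal projector onto the column space of $W^{-1/2}\Gamma$. Hence $Q(w)=\Gamma A^{-1}\Gamma^\top$.

Every positive semidefinite solution of (3.2) has the form $\Gamma\Omega\Gamma^\top$, with $\operatorname{tr}(A\Omega)=\sum_ip_i/w_i$. Taking $\Omega=A^{-1}$ shows that this sum equals $k$. The arithmetic–geometric mean inequality now gives $\det(A\Omega)\le1$, with equality only at $\Omega=A^{-1}$. So $Q(w)$ uniquely maximizes $\log\det\Omega$ among these solutions. This is the convex program mentioned in Section 3.2.

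Two solutions $w$ and $w'$ consequently give the same $A$. Let $\Pi$ be the orthogonal projector onto the column space of $\operatorname{diag}(p)^{-1/2}\Gamma$, and let $x_i=p_i(1/w_i-1/w_i')$. Then $\Pi\operatorname{diag}(x)\Pi=0$, so $\sum_j\Pi_{ij}^2x_j=0$ for all $i$. This system is strictly diagonally dominant, since

$$\Pi_{ii}^2=(1-h_i)^2>h_i(1-h_i)=\sum_{j\ne i}\Pi_{ij}^2 .$$

Hence $x=0$.

**Part (b).** Censoring $j$ multiplies $p_i$, for $i\neq j$, by $1+a_{ij}$, where

$$a_{ij}=-\frac{Q_{ij}}{p_i}=\frac{w_i}{p_i}\,w_j\,b_i^\top\Sigma(w)^{-1}b_j. \tag{A.2}$$

If $\eta\le1/4$, then $h_i\le1/4$ and $p\le w\le\frac32p$. The Cauchy–Schwarz inequality gives $|a_{ij}|\le\frac94\eta$.

**Sharpness.** Let $b$ span the indicators of $L+1$ strata. Give one stratum two patients with slightly different weights, and give every other stratum three patients with equal weights. Under (3.2), the $2\times2$ block of $Q$ for the first stratum has zero row sums and zero column sums. Its diagonal entries must then be equal, which is a contradiction. ∎

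## Web Appendix B: Proof of Theorem 2

Admissibility keeps the weights of uncensored patients positive, and $B^\top Q=0$ preserves calibration. In particular $\hat S$ is unchanged at censorings, and it falls at events. This proves (a).

By conditional independence, $\mathcal M^C$ remains a martingale when all event times are revealed at time zero. Under Model C we have $Q\lambda^C=0$, so

$$p(\tau)=p(0)-\int_0^\tau Q\,d\mathcal M^C .$$

Here $Q$ is extended by zero outside the risk set. Its entries are bounded by one, because it is positive semidefinite with diagonal $p$. This proves (b).

For (c), return to the observed filtration. Write $m_i(t)=m(t|X_i)$ and

$$H(t)=\sum_{i\notin\mathcal R_t}p_i(t)U_i+\sum_{i\in\mathcal R_t}p_i(t)m_i(t).$$

If $S_i$ is patient $i$'s survival function, then $m_i(t)=t+\int_t^1S_i(u)\,du/S_i(t)$. Hence $m_i'=\lambda_i^T(m_i-t)$ almost everywhere. An event of patient $i$ changes $H$ by $-p_i(m_i-t)$. A censoring of patient $j$ changes it by $-(Qm)_j$. For $t\le\tau$ we obtain

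$$H(t)=\theta-\sum_i\int_0^tp_i(m_i-u)\,d\mathcal M_i^T-\sum_j\int_0^t(Qm)_j\,d\mathcal M_j^C-\int_0^tm^\top Q\lambda^C\,du. \tag{B.1}$$

The last term vanishes under either model, by (3.2). The other integrands are bounded, so $EH(\tau)=\theta$.

Later updates conserve the total weight of the patients in $\mathcal R_t$. Therefore $\sum_ip_i(\tau)(U_i\wedge\tau)=\int_0^\tau\hat S(t)\,dt$. Since $\tau\le m_i(\tau)\le1$,

$$\hat\mu-G\le H(\tau)\le\hat\mu. \tag{B.2}$$

Taking expectations proves (4.1). The inequality also holds trivially under our convention when (2.1) has no solution. ∎

## Web Appendix C: Proof of Theorem 3

### C.1 A Compactness Lemma

Write $y_i=g(X_i)-\tilde g$. Let $\mathcal K$ be the convex hull of the support of $y_i$, and let $\mathcal C=\{a(1,y):a\ge0,\ y\in\mathcal K\}$. By Assumption 2, this convex cone contains a closed ball of some radius $2\varrho_0$ around $\tilde b$. Put $\varrho=\varrho_0e^{-\bar\lambda}$.

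Cover the support by finitely many open balls of diameter $\varrho/4$, centered in the support. Each has positive probability. Let $q$ be $\frac12e^{-2\bar\lambda}$ times the smallest of these probabilities. Call a set of patients *rich* if it has at least $qn$ members in each ball.

Since $P(U>1\mid X)\ge e^{-2\bar\lambda}$, Hoeffding's inequality shows that $\mathcal R_1$ is rich except with probability $Ke^{-cn}$. If $\mathcal R_1$ is rich, so is every earlier risk set.

**Lemma 1.** *There are constants $c,K_0>0$ such that every rich set $\mathcal R$ has the following properties.*

*(i) Zero is interior to the convex hull of $\{y_i:i\in\mathcal R\}$, and $\sum_{\mathcal R}b_ib_i^\top\succeq cnI$.*

*(ii) Suppose that $p_i=n^{-1}\exp(b_i^\top\vartheta+\varepsilon_i)$ with $|\varepsilon_i|\le1$ and $\sum_{\mathcal R}p_i\le1$. If the ball of radius $\varrho$ around $\nu=\sum_{\mathcal R}p_ib_i$ lies in $\mathcal C$, then $|\vartheta|\le K_0$.*

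*Proof.* For a unit vector $u$, let $\chi(u)=\max_{y\in\mathcal K}u^\top y\ge\varrho$. The maximum is attained in the support. So at least $qn$ members of $\mathcal R$ satisfy

$$u^\top y_i\ge\chi(u)-\varrho/4\ge3\varrho/4. \tag{C.1}$$

This gives the first claim in (i). For a vector $(a_0,au)$ with $a\ge0$, apply (C.1) to $u$ or $-u$ according to the sign of $a_0$. At least $qn$ members then have $|a_0+au^\top y_i|\ge|a_0|+3a\varrho/4$, which gives the second claim.

For (ii), write $\nu=\nu_0(1,\bar y)$ and $\vartheta=(a_0,au)$. The hypotheses imply that $\varrho\le\nu_0\le1$ and that the ball of radius $\varrho$ around $\bar y$ lies in $\mathcal K$. By (C.1), the patients with $u^\top y_i\le\chi(u)-\varrho/2$ carry at most a fraction $e^2q^{-1}e^{-a\varrho/4}$ of the weight. Hence

$$\varrho\le\chi(u)-u^\top\bar y\le\varrho/2+\operatorname{diam}(\mathcal K)\,e^2q^{-1}e^{-a\varrho/4}.$$

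This bounds $a$. The inequalities $\varrho\le\nu_0\le1$ and $qn\le|\mathcal R|\le n$ then bound $|a_0|$. ∎

### C.2 Part (a)

It suffices to treat large $n$. If $\mathcal R_0$ is rich, Lemma 1(i) implies that (2.1) has a solution. Starting from $\vartheta(0)$, let $\vartheta(t)$ jump by $\Sigma(w)^{-1}w_jb_j$ when $j$ is censored. Define

$$\varepsilon_i(t)=\log\{np_i(t)\}-b_i^\top\vartheta(t),\qquad i\in\mathcal R_t .$$

Call a state *good* if its risk set is rich, $|\vartheta|\le K_0$ and all $|\varepsilon_i|\le1$. Let $\sigma$ be the first time the state is not good, capped at one.

In a good state, $np_i$ is bounded above and away from zero, and $\Sigma(p)\succeq cI$. Thus $\eta=O(1/n)$. By Theorem 1 the state is admissible, so $\sigma\le\tau$. Moreover $w_i/p_i=1+O(1/n)$, and each jump $\Delta\vartheta$ is $O(1/n)$. Equation (A.2) gives

$$\log(1+a_{ij})=b_i^\top\Delta\vartheta+O(n^{-2}).$$

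There are at most $n$ updates, so

$$\max_{i\in\mathcal R_t}|\varepsilon_i(t)|\le K/n\qquad(t\le\sigma). \tag{C.2}$$

The vector $\nu(t)=\sum_{\mathcal R_t}p_i(t)b_i$ is unchanged at censorings and loses $p_ib_i$ at an event of patient $i$. For $t\le\sigma$,

$$e^{\bar\lambda t}\nu(t)=\tilde b+\int_0^te^{\bar\lambda u}\sum_{i\in\mathcal R_u}p_i(\bar\lambda-\lambda_i^T)b_i\,du-\xi(t),\qquad \xi(t)=\sum_i\int_0^{t\wedge\sigma}e^{\bar\lambda u}p_ib_i\,d\mathcal M_i^T .$$

The $du$ integral lies in $\mathcal C$. The martingale $\xi$ has jumps and predictable variation of order $1/n$. Freedman's inequality, applied to each coordinate, gives $P(\sup|\xi|>\varrho_0)\le Ke^{-cn}$.

Let $\mathcal E$ be the event that $\mathcal R_1$ is rich and $\sup|\xi|\le\varrho_0$. On $\mathcal E$, the ball of radius $\varrho$ around $\nu(\sigma)$ lies in $\mathcal C$. By (C.2) and Lemma 1(ii), the state at $\sigma$ is itself good. Hence $\sigma=\tau=1$ on $\mathcal E$, which proves the probability bound. The bias bound follows from (4.1), since $\theta=\mu$. ∎

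### C.3 Part (b)

The rule is invariant under a change of basis for $b$. We may therefore take $\sum_ib_ib_i^\top=I$, so that $|b_i|^2\le\bar h$. We may also assume that $\bar h$ is below a small constant, since otherwise the bound is trivial for small $c$.

Now call a state good if

$$\sum_{i\in\mathcal R_t}b_ib_i^\top\succeq\tfrac12e^{-2\bar\lambda}I\qquad\text{and}\qquad\Big|\log\frac{p_i(t)}{p_i(0)}\Big|\le\bar\lambda+1\quad(i\in\mathcal R_t).$$

In such a state $\eta\le K\bar h$, so it is admissible. Also $w_i\le K/n$ and $\|\Sigma(w)^{-1}\|\le Kn$. Equation (A.2) gives $|a_{ij}|\le K\bar h$ and $\sum_{j\ne i}a_{ij}^2\le K\bar h$.

Under Model C, $Q\lambda^C=0$ means that $\sum_{j\ne i}a_{ij}\lambda_j^C=\lambda_i^C$. Consider the process $\sum_{j\ne i}\int\log(1+a_{ij})\,dN_j^C$, stopped when $i$ leaves the risk set or the state ceases to be good. Up to that time it equals $\log\{p_i(t)/p_i(0)\}$ whenever $i\in\mathcal R_t$.

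Its compensator lies in $[-K\bar h,\bar\lambda]$. Its martingale part has jumps and predictable variation at most $K\bar h$. By Freedman's inequality, all $n$ martingale parts stay within $1/2$ except with probability $2ne^{-c/\bar h}$.

The matrix $\sum_{\mathcal R_1}b_ib_i^\top$ is a sum of independent positive semidefinite matrices of norm at most $\bar h$, and its mean dominates $e^{-2\bar\lambda}I$. By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), its least eigenvalue is below $\frac12e^{-2\bar\lambda}$ with probability at most $(L+1)\exp\{-e^{-2\bar\lambda}/(8\bar h)\}$.

Outside these two exceptional events, no state can be the first that is not good. Since $L+1\le n$, the result follows. ∎

## Web Appendix D: Proof of Theorem 4

We use $\vartheta$, $\sigma$ and $\mathcal E$ from Section C.2, where $P(\mathcal E)\to1$.

### D.1 Limit of the Weights

The vector $\vartheta(0)$ minimizes $n^{-1}\sum_ie^{b_i^\top\vartheta}-\tilde b^\top\vartheta$. By Assumption 2, the population criterion is coercive and has a positive definite Hessian. The usual Taylor expansion gives $\vartheta(0)-\vartheta^*(0)=O_p(n^{-1/2})$, where $\vartheta^*(0)$ is the population minimizer.

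Define

$$\Phi(t,\vartheta)=E\{1(U>t)e^{b^\top\vartheta}bb^\top\}^{-1}E\{1(U>t)e^{b^\top\vartheta}b\,\lambda^C(t|X)\},$$

and let $\Phi_n$ be its sample version. Up to $\sigma$, the martingale part of $\vartheta(t)$ has variance $O(1/n)$. By (C.2), its compensator has rate $\Phi_n(t,\vartheta(t))+O(1/n)$.

For each $t$, the uniform law of large numbers gives $\sup_{|\vartheta|\le K_0}|\Phi_n-\Phi|\to0$ in probability. This supremum is bounded on $\mathcal E$, so its integral over $t$ also tends to zero in probability.

The function $\Phi$ is bounded and uniformly Lipschitz in $\vartheta$ on the ball $|\vartheta|\le K_0$. Extend it outside the ball by projection onto the ball. Gronwall's inequality shows that $\vartheta$ converges uniformly in probability to the solution $\vartheta^*$ of $\dot\vartheta^*=\Phi(t,\vartheta^*)$.

Put $\pi(t,x)=\exp\{b(x)^\top\vartheta^*(t)\}$ and $P_i(t)=\pi(t\wedge U_i,X_i)\{1-N_i^C(t)\}$. We have shown that

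$$\sup_{i,t}|np_i(t)-P_i(t)|\overset p\to0. \tag{D.1}$$

Under Model C, $\Phi(t,\vartheta)=\gamma(t)$. Hence $\partial_t\pi=\pi\lambda^C$ and $dP_i=-\pi\,d\mathcal M_i^C$.

### D.2 Asymptotic Normality

Define $\bar\beta(t)$, $\bar m=b^\top\bar\beta$ and $\zeta=m-\bar m$ by the normal equations

$$E\{1(U>t)\,\pi(t,X)\,b(X)\,\zeta(t|X)\}=0. \tag{D.2}$$

Both conditional survival functions, $m$ and $\pi$ are uniformly Lipschitz in $t$, so $\bar\beta$ is Lipschitz. Under Model O, $\zeta=0$.

For each $t$, equation (D.1) and the law of large numbers give

$$n(Qm)_j=nw_j\{m_j-b_j^\top\Sigma(w)^{-1}B^\top Wm\}=\pi(t,X_j)\zeta(t|X_j)+o_p(1),$$

uniformly over the patients at risk. Up to $\sigma$, both $np_j$ and $n(Qm)_j$ are bounded. By the martingale isometry and dominated convergence, we may replace them by their limits in (B.1), with error $o_p(n^{-1/2})$. On $\mathcal E$ we have $H(1)=\hat\mu$.

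It remains to expand $\theta$, as in Zhao and Percival (2017). Under Model S, uniqueness of $\vartheta^*(0)$ shows that $\pi(0,\cdot)$ is the density of $F^*$ with respect to the arm's covariate law. Under Model S or O₀, therefore,

$$\mu=E\{\pi(0,X)m(0|X)\}=\tilde b^\top\bar\beta(0).$$

Calibration now gives

$$\theta-\mu=\sum_ip_i(0)\zeta(0|X_i)=\frac1n\sum_i\pi(0,X_i)\zeta(0|X_i)+O_p(n^{-1}).$$

The last step is a Taylor expansion in $\vartheta(0)$, whose linear coefficient has mean zero by (D.2).

Consequently $\hat\mu-\mu=n^{-1}\sum_i\phi_i+o_p(n^{-1/2})$, where the $\phi_i$ are independent copies of

$$\phi=\pi(0,X)\zeta(0|X)-\int_0^1\pi\,(m-u)\,d\mathcal M^T-\int_0^1\pi\zeta\,d\mathcal M^C.$$

The three terms are bounded, centered and orthogonal. The second has positive variance because $P(T<1)>0$. The central limit theorem applies with $v=E\phi^2>0$.

### D.3 Consistency of the Variance Estimator

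Define

$$\phi_i(t)=P_i(1)(U_i\wedge1)-\int_{(t,1]}\bar m_i\,dP_i-P_i(t)\bar m_i(t)=P_i(1)\{U_i\wedge1-\bar m_i(1)\}+\int_t^1P_i\,d\bar m_i .$$

On $\{U_i>t\}$, the calculation that gave (B.1) yields

$$\phi_i(t)=\pi(t,X_i)\zeta(t|X_i)-\int_{(t,1]}\pi\,(m_i-u)\,d\mathcal M_i^T+\int_{(t,1]}\zeta\,dP_i .$$

Under either Model C or Model O, the last integral equals $-\int_{(t,1]}\pi\zeta\,d\mathcal M_i^C$. Hence $\phi_i(0)=\phi_i$, and (D.2) gives $E\{1(U_i>t)b_i\phi_i(t)\}=0$. The paths $\phi_i(\cdot)$ are bounded and uniformly Lipschitz, so the corresponding sample means tend to zero uniformly in $t$.

Let $\bar\psi_i$ be (4.2) with $\bar\beta$ in place of $\hat\beta$. Integration by parts and (D.1) give $\sup_{i,t}|n\bar\psi_i(t)-\phi_i(t)|=o_p(1)$. Thus $\sum_{\mathcal R_t}b_i\bar\psi_i(t)=o_p(1)$ uniformly in $t$.

Subtract from this the equations defining $\hat\beta$. On $\mathcal E$ we have $\Sigma(p(t))\succeq cI$ and $\sum_i|\Delta p_i(u)|\le K/n$. Therefore

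$$|\hat\beta(t)-\bar\beta(t)|\le o_p(1)+\frac Kn\sum_{u>t}|\hat\beta(u)-\bar\beta(u)|,$$

where the sum runs over at most $n$ censoring times. The discrete Gronwall inequality gives $\max_t|\hat\beta(t)-\bar\beta(t)|=o_p(1)$.

On $\mathcal E$, each $np_i$ has uniformly bounded total variation, by (A.2). It follows that $\max_i|n\psi_i(0)-\phi_i|=o_p(1)$, and so $n\hat V\to E\phi^2$ in probability. ∎

## Web Appendix E: Proof of Theorem 5

We use a self-normalized exponential bound of the kind studied by Fan, Grama and Liu (2015). Let $\xi(t)$ be the sum of the four processes $H(t\wedge\tau)-\mu$, with the signs of the contrast $\Delta_r-\Delta_{r'}$. An arm without baseline weights contributes zero. By (B.1), independence of the arms and $\theta=\mu$, the process $\xi$ is a finite-variation martingale starting at zero.

The columns of $Q$ sum to zero, so $\ell_j\ge Q_{jj}=p_j$. Since every $m_i(t)$ lies in $[t,1]$, we also have $|(Qm)_j|\le(1-t)\ell_j$. The jump of $\xi$ caused by patient $j$ is thus at most $d_j$ in absolute value.

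Stop $\xi$ as soon as an arm that is still running enters a state with $s\max_j\ell_j\ge1$. All jumps up to and including that time satisfy $s|\Delta\xi|<1$. The stopped stochastic exponentials

$$e^{\pm s\xi(t)}\prod_{u\le t}\{1\pm s\Delta\xi(u)\}\,e^{\mp s\Delta\xi(u)}$$

are positive local martingales, so each has mean at most one. By Markov's inequality, both are below $2/\alpha$ at time one with probability at least $1-\alpha$.

If $sD<1$, this additional stopping does not occur. The function $f$ is increasing, and $\log(1+x)-x\ge-f(|x|)$ for $|x|<1$. On the event just described we therefore have

$$s|\xi(1)|\le\log(2/\alpha)+\sum_jf(sd_j).$$

By (B.2), the estimation error of the contrast differs from $\xi(1)$ by at most the sum of the four gaps. If $sD\ge1$, coverage is automatic. This proves the first claim.

For the second claim, suppose that the event $\mathcal E$ of Section C.2 holds in all four arms. The gaps then vanish, and (A.2) gives $D=O(1/n)$. With $s=\sqrt n$, each of the $O(n)$ terms $f(sd_j)$ is $O(1/n)$. Hence $\rho_\alpha=O(n^{-1/2})$. ∎
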